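# Super-Consistent Loading Estimation in Matrix Factor Models: Cointegration and Idiosyncratic Unit Roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study loading estimation for nonstationary matrix time series whose factors may be weak and cointegrated. Each idiosyncratic entry has its own unknown autoregressive root, possibly equal or close to one. Existing theory delivers the super-consistent order $T^{-1}$ for stationary idiosyncratic components and falls back on stationary rates otherwise. We propose a polynomial-time estimator that combines first differences with entrywise weighted levels. Its convergence rate is derived as a function of the whole array of roots, together with a matching local minimax lower bound. In particular, the order $T^{-1}$ survives unit roots at unknown positions carrying any fixed fraction below one half of each row and column, and one half cannot be reached. It also survives matrix cointegration when both cointegration ranks are reduced. Heterogeneous factor strengths are allowed.

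## 1 Introduction

Matrix factor models describe a $p_1\times p_2$ time series through a small latent matrix and two loading matrices. For stationary data their estimation is well understood; see Wang, Liu and Chen (2019), Yu et al. (2022) and Chen and Fan (2023). Many economic arrays contain stochastic trends, however. For vector data, Bai (2004) obtains super-consistent loadings under stationary errors. Bai and Ng (2004) and Barigozzi, Lippi and Luciani (2021) accommodate integrated errors by differencing.

Li, Yan and Yao (2025), henceforth LYY, develop both approaches for matrices. Let $\alpha_R,\alpha_C\in(0,1]$ be the factor strengths, and put $\lambda=p_1^{\alpha_R/2}p_2^{\alpha_C/2}$ and $\kappa=\sqrt{p_1p_2}/\lambda\ge1$. Summed over the two loading spaces, their error bounds are
$$
\kappa\,\frac{\sqrt{p_1+p_2}}{\lambda T}\quad\text{(mPCA, Theorem 3.1)},\qquad
\kappa\,\frac{\sqrt{p_1+p_2}}{\lambda}\quad\text{(mPANIC, Theorem 3.4)}. \tag{1.1}
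$$
The first needs full-rank I(1) factors and stationary errors. The second allows cointegration and idiosyncratic unit roots, but loses a factor $T$. Chen et al. (2025) obtain refined super-consistent rates in the presence of additional stationary factors, and Jiang, Li and Gao (2026) study distributed estimation. Both assume I(0) errors. Applying the projected estimator of Yu et al. (2022) to differences gives a leading term of order only $T^{-1/2}$ in $T$.

We show that this loss is often avoidable, because a row loading is shared by $p_2$ series and only some of them need to have stationary errors. A single estimator attains
$$
\frac{\sqrt{p_1+p_2}}{\lambda T} \tag{1.2}
$$
in both settings of LYY, provided that persistent entries make up less than half of each row and column and any cointegration ranks are reduced. This improves the two bounds in (1.1) by the factors $\kappa$ and $\kappa T$.

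More generally, we determine the optimal rate for a broad class of root arrays, which may include near-unit roots and entirely integrated rows. The squared rate is the trace of the inverse of an explicit information matrix. It depends on the positions of the unit roots as well as on their number. To our knowledge, no such result was previously available.

Several ingredients are borrowed. Generalized least squares (GLS) for factor models is studied by Breitung and Tenhofen (2011), Choi (2017) and Heinemann (2017). Barigozzi and Luciani (2019) treat integrated errors as latent states. Measuring persistence by long differences goes back to Cochrane (1988). Low-frequency averages and temporal weighting appear in Müller and Watson (2008) and Lyu and Yuan (2025). Our iteration is a Gauss–Newton scheme in the spirit of Golub and Pereyra (1973) and Luo and Zhang (2021).

Section 2 describes the model and the estimator. Section 3 gives the upper and lower bounds, Section 4 evaluates them, and Section 5 concludes. The main proofs are in Appendix A and the technical lemmas in Appendix B. We write $n=p_1p_2$, $p=p_1+p_2$ and $r=r_1r_2$. The symbols $\lesssim$ and $\asymp$ hide constants, and $c$ is a generic positive constant. The operator norm, Frobenius norm and smallest singular value are $\|\cdot\|$, $\|\cdot\|_F$ and $\sigma_{\min}$, and $\odot$ is the entrywise product. For nonnegative weights, $\|M\|_w^2=\sum_{i,j}w_{ij}M_{ij}^2$. For an array of matrices $M=(M_s)$,
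$$
\|M\|_F^2=\sum_s\|M_s\|_F^2,\qquad \|M\|_{\rm sp}^2=\sup_{\|x\|=\|y\|=1}\sum_s(x^\top M_sy)^2 .
$$
Finally, "w.p.a.1" means with probability approaching one.

## 2 Model and methodology

### 2.1 Model formulation

We observe
$$
X_t=RF_tC^\top+E_t,\qquad e_{t,ij}=\rho_{ij}e_{t-1,ij}+\varepsilon_{t,ij},\qquad t=1,\dots,T, \tag{2.1}
$$
where $E_t=(e_{t,ij})$, $E_0=0$, $R$ is $p_1\times r_1$ and $C$ is $p_2\times r_2$. The numbers $r_1,r_2$ are fixed and known, while $p_1,p_2,T\to\infty$. The roots $\rho_{ij}$ are unknown and may vary with the sample size. Write
$$
F_t=\sum_{l=1}^r f_{t,l}\Lambda_l,
$$
where $\Lambda_1,\dots,\Lambda_r$ is a basis of $\mathbb R^{r_1\times r_2}$. The first $m$ coordinates of $f_t$ are stochastic trends and the others are I(0). Neither $m$ nor the basis is known. Our estimator is unchanged when a constant matrix is added to the data, so we set $f_0=0$.

The full-rank case is $m=r$. The error-correction model of LYY is
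$$
\Delta F_t=\alpha_1\beta_1^\top F_{t-1}\beta_2\alpha_2^\top+\Xi_t, \tag{2.2}
$$
with $\alpha_j,\beta_j$ of size $r_j\times k_j$ and rank $k_j\ge1$. Whenever we refer to (2.2), we impose the usual I(1) conditions and take $\Xi_t$ i.i.d. with mean zero, nonsingular covariance and finite fourth moments. Granger's representation then gives
$$
\operatorname{span}(\Lambda_1,\dots,\Lambda_m)=\{\Lambda:\beta_1^\top\Lambda\beta_2=0\}. \tag{2.3}
$$

Write $R=US_R$ and $C=VS_C$, where $U$ and $V$ have orthonormal columns. For estimates with orthonormal columns, the loss is
$$
\mathcal D=\|\widehat U\widehat U^\top-UU^\top\|_F+\|\widehat V\widehat V^\top-VV^\top\|_F .
$$
The first summand equals $\sqrt2\min_H\|\widehat U-RH\|_F$. Thus $\mathcal D$ is, up to a constant, the sum of the two losses in LYY with the best rotations.

### 2.2 mGLS estimation

For a scalar sequence with $y_0=0$,
$$
\sum_t(y_t-\rho y_{t-1})^2=\rho\sum_t(\Delta y_t)^2+(1-\rho)^2\sum_ty_t^2+\rho(1-\rho)y_T^2 .
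$$
GLS therefore combines differences with levels weighted by $\omega_{ij}=(1-\rho_{ij})^2$. The following procedure, called mGLS, imitates this. Put $T_1=\lfloor T/4\rfloor$, $T_2=\lceil T/2\rceil$ and $h=\lceil\sqrt T\log T\rceil$.

**Step 1 (pilot).** Let $\phi_1,\dots,\phi_r$ be the leading right singular vectors of the matrix with columns $\operatorname{vec}(\Delta X_t)$, $2\le t\le T_1$. Set $\bar X_l=\sum_t\phi_{l,t}\Delta X_t$. Let $\widehat U$ contain the leading $r_1$ eigenvectors of $\sum_l\bar X_l\bar X_l^\top$, and $\widehat V$ the leading $r_2$ eigenvectors of $\sum_l\bar X_l^\top\bar X_l$.

**Step 2 (weights).** Write $\nabla X_t=X_t-X_{t-h}$. For each $(i,j)$, regress $\nabla X_{t,ij}$ on $\operatorname{vec}(\widehat U^\top\nabla X_t\widehat V)$ over $h<t\le T_1$. Let $\widehat v_{ij}$ be the mean squared residual and set
$$
\widetilde\omega_{ij}=\widehat v_{ij}^{-2}\,1\{0<\widehat v_{ij}\le\sqrt T\}.
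$$
If $\min_{\|\Gamma\|_F=1}\|\widehat U\Gamma\widehat V^\top\|^2_{\widetilde\omega}\ge1/T$, take $\widehat\omega=\widetilde\omega$. Otherwise take $\widehat\omega=0$.

**Step 3 (slices).** With $\ell=\lfloor T/(4r)\rfloor$ and $t_k=T_2+2(k-1)\ell$, form the level contrasts
$$
L_k=\ell^{-1/2}\sum_{t=t_k+1}^{t_k+\ell}(X_{t+\ell}-X_t),\qquad k=1,\dots,r .
$$
A slice is a pair $(Y_s,W_s)$ of a data matrix and a weight matrix. The difference slices are $\Delta X_t$, $T_2<t\le T$, with unit weights. The level slices are $(L_k,\widehat\omega)$, and they are omitted if $\widehat\omega=0$.

**Step 4 (iteration).** Compute $\widehat G_s=\arg\min_G\|Y_s-\widehat UG\widehat V^\top\|_{W_s}$. Then minimize
$$
\sum_s\big\|Y_s-\widehat U\Gamma_s\widehat V^\top-A\widehat G_s\widehat V^\top-\widehat U\widehat G_sB^\top\big\|_{W_s}^2 \tag{2.4}
$$
over $(\Gamma_s)$, $A$ and $B$, subject to $\widehat U^\top A=0$ and $\widehat V^\top B=0$. Replace $\widehat U,\widehat V$ by orthonormal bases of $\widehat U+A$ and $\widehat V+B$. Perform this step $\lceil\log_2(nT)\rceil$ times.

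Only singular value decompositions and linear least squares are needed. Non-unique regressions are resolved by taking the minimum-norm solution.

## 3 Large-sample theory

### 3.1 Convergence theory for mGLS estimation

We first define the information matrix. Let $\mathbb T=\{\theta=(A,B):U^\top A=0,\ V^\top B=0\}$, with $\|\theta\|^2=\|A\|_F^2+\|B\|_F^2$. Put
$$
H_l=S_R\Lambda_lS_C^\top,\qquad D_\theta H=AHV^\top+UHB^\top,\qquad d_w(M)=\min_\Gamma\|M-U\Gamma V^\top\|_w .
$$
Consider the quadratic form
$$
\mathcal J(\theta)=T\sum_{l=1}^r\|D_\theta H_l\|_F^2+T^2\sum_{l=1}^m d_\omega^2(D_\theta H_l), \tag{3.1}
$$
identified with a positive definite operator on $\mathbb T$. Let $\mu^2$ be its smallest eigenvalue and let $\mathcal V=\operatorname{tr}\mathcal J^{-1}$.

The loading strengths are measured by
$$
\lambda=\|R\|\|C\|,\qquad \lambda_*=\min\{\sigma_{\min}(R)\|C\|,\ \|R\|\sigma_{\min}(C)\},\qquad \lambda_\circ=\sigma_{\min}(R)\sigma_{\min}(C).
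$$
Under homogeneous strengths, all three are of order $p_1^{\alpha_R/2}p_2^{\alpha_C/2}$. Finally, set
$$
v_{ij}=\min\{h,(1-\rho_{ij})^{-1}\},\quad \bar v=\max v_{ij},\quad \bar\omega=\max\omega_{ij},\quad b^2=\lambda^2(T+T^2\bar\omega).
$$

**Assumption 3.1.** *(i) $\Delta f_t=\sum_{j\ge0}\Theta_j\eta_{t-j}$ has a fixed law and nonsingular covariance. The $\eta_t$ are i.i.d. with mean zero, identity covariance and finite fourth moments, and $\sum_jj\|\Theta_j\|<\infty$. The first $m$ rows of $\bar\Theta=\sum_j\Theta_j$ are linearly independent and the others are zero.*

*(ii) The singular values of $(\operatorname{vec}\Lambda_1,\dots,\operatorname{vec}\Lambda_r)$ are of order one. The rows of $R$ and $C$ are uniformly bounded, and $\sigma_{\min}(R),\sigma_{\min}(C)\gtrsim1$.*

**Assumption 3.2.** *(i) $\rho_{ij}\in[-\rho_0,1]$ for a constant $\rho_0<1$.*

*(ii) $\operatorname{vec}(\varepsilon_t)=\sum_{s\ge0}\Psi_s\xi_{t-s}$ with $\|\Psi_s\|\lesssim e^{-cs}$. All coordinates of all the $\xi_t$ are independent and uniformly sub-Gaussian, with mean zero and variance one. They are independent of $\{\eta_t\}$. The spectral density of each $\{\varepsilon_{t,ij}\}_t$ is uniformly bounded away from zero.*

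**Assumption 3.3.** *With $\gamma(w)=\min_{\|\Gamma\|_F=1}\|U\Gamma V^\top\|_w^2$, we have $\gamma(\omega)+T^{-1}\gtrsim\bar\omega$.*

**Assumption 3.4.** *(i) $n+T=o(T\lambda_*^2)$.*

*(ii) $h\log n=o(T)$ and $\bar v+p\bar v^2/T=o(\lambda_\circ^2)$.*

*(iii) $\displaystyle\zeta:=\frac b\mu\Big(\frac{p+T}{T\lambda_*^2}\Big)^{1/2}\to0$.*

**Remark 3.1.** (i) Assumption 3.2 permits serial correlation, cross-sectional heteroskedasticity and non-separable cross-sectional dependence. Its sub-Gaussian linear structure is more specific than the high-level moment conditions of LYY. We use it to estimate $n$ persistence levels simultaneously and to bound spectral norms.

(ii) Assumption 3.3 holds when entries with roots bounded away from one carry a fixed share, however small, of every signal $U\Gamma V^\top$. Their positions and all other roots are then arbitrary. It also holds when all $\omega_{ij}$ are of the same order, including when all roots equal one.

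(iii) With homogeneous strengths, Assumption 3.4(i) amounts to $p_1^{1-\alpha_R}p_2^{1-\alpha_C}=o(T)$. This is the first of the three dimension conditions for Theorem 3.1 of LYY. The second part of 3.4(ii) then follows if the roots are bounded away from one. For arbitrary roots it follows from $(p+\sqrt T)\log^2T=o(\lambda^2)$. Condition 3.4(iii) holds for every root array if $p+T=o(\lambda^2)$.

Note that $\|D_\theta H\|_F^2=\|AH\|_F^2+\|HB^\top\|_F^2$. The first term of (3.1) is therefore of order $T(\|C\|^2\|AS_R\|_F^2+\|R\|^2\|BS_C\|_F^2)$. Since $\dim\mathbb T\asymp p$ and the loadings are bounded,
$$
T\lambda_*^2\lesssim\mu^2\le\|\mathcal J\|\lesssim b^2,\qquad \frac p{b^2}+\frac1{\mu^2}\lesssim\mathcal V\lesssim\frac p{\mu^2},\qquad \frac{b\sqrt p}{\mu^2}\lesssim\zeta,\qquad\lambda^2\lesssim n. \tag{3.2}
$$

**Theorem 3.1.** *Under Assumptions 3.1–3.4, the mGLS estimator satisfies*
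$$
\mathcal D=O_P\big(\mathcal V^{1/2}+T/\mu^2\big).
$$
*If at least one root is bounded away from one, or if $T\lesssim\lambda_*^2$, then $\mathcal D=O_P(\mathcal V^{1/2})$.*

**Remark 3.2.** The bound has no logarithmic factor, although the estimator knows neither the roots, the cointegration structure nor the factor strengths. With homogeneous strengths it is at most of order $\sqrt{p/(T\lambda^2)}+\lambda^{-2}$. This is always of smaller order than the mPANIC bound in (1.1).

### 3.2 Lower bound

**Theorem 3.2.** *Consider a sequence of models satisfying Assumptions 3.1–3.4, with $\varepsilon_{t,ij}$ i.i.d. $N(0,1)$. There are finite families $\mathscr M_T$ of models with the same roots and the same laws of $f$ and $\varepsilon$, such that the following hold.*

*(i) Their loading spaces are within distance $O(\mathcal V^{1/2})$ of the given ones. Every sequence drawn from the families satisfies Assumptions 3.1–3.4, with $\mathcal V$ and $\mu$ unchanged in order.*

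*(ii) For some $c>0$,*
$$
\liminf\ \inf_{\widehat U,\widehat V}\ \max_{\mathsf P\in\mathscr M_T}\mathsf P\big(\mathcal D\ge c\,\mathcal V^{1/2}\big)\ge1/7 .
$$
*The infimum includes estimators that know the roots.*

**Remark 3.3.** By (i), Theorem 3.1 holds uniformly over these families. Under either condition in its last sentence, $\mathcal V^{1/2}$ is thus the local minimax rate for each admissible root array separately, and mGLS adapts to it.

## 4 Explicit convergence rates

### 4.1 Limited persistence in each row and column

Fix $\rho_1<1$ and let $\mathcal P=\{(i,j):\rho_{ij}>\rho_1\}$ be the set of persistent entries. Denote the rows of $U$ and $V$ by $U_i^\top$ and $V_j^\top$, and define
$$
\delta_R=\max_i\Big\|\sum_{j:(i,j)\in\mathcal P}V_jV_j^\top\Big\|,\qquad
\delta_C=\max_j\Big\|\sum_{i:(i,j)\in\mathcal P}U_iU_i^\top\Big\| .
$$
These are the largest loading-weighted shares of persistent entries in a row and in a column.

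**Corollary 4.1.** *Let Assumptions 3.1 and 3.2 hold, and suppose that $\delta_R+\delta_C\le1-c$. Then Assumption 3.3 holds. Under Assumption 3.4, mGLS attains the optimal rate $\mathcal V^{1/2}$, which is evaluated as follows.*

*(i) Let the strengths be homogeneous. Suppose that $m=r$, or that (2.2) holds with $k_1<r_1$ and $k_2<r_2$. Then Assumption 3.4(iii) follows from 3.4(i), and*
$$
\mathcal V^{1/2}\asymp\frac{\sqrt{p_1+p_2}}{p_1^{\alpha_R/2}p_2^{\alpha_C/2}\,T}.
$$

*(ii) Let $m=r$, and let the $k$-th singular values of $R$ and $C$ be of orders $p_1^{\alpha_{R,k}/2}$ and $p_2^{\alpha_{C,k}/2}$. Then Assumption 3.4(iii) reads $\lambda^2(p+T)=o(T\lambda_*^4)$, and*
$$
\mathcal V^{1/2}\asymp T^{-1}\Big(p_1^{(1-\alpha_{R,r_1})/2}p_2^{-\alpha_{C,1}/2}+p_2^{(1-\alpha_{C,r_2})/2}p_1^{-\alpha_{R,1}/2}\Big).
$$

*(iii) If (2.2) holds with $k_2=r_2$, then $\mathcal V\gtrsim p_1/(T\lambda^2)$.*

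**Remark 4.1.** (i) Part (i) is (1.2). It covers the cointegration design $r_1=r_2=2$, $k_1=k_2=1$ simulated by LYY. It also covers their $s_R\times s_C$ block of unit roots when $s_R=o(p_1^{\alpha_R})$ and $s_C=o(p_2^{\alpha_C})$, since then $\delta_R+\delta_C\to0$.

(ii) The row bound in Theorem 4.1(i) of LYY exceeds the first term in part (ii) by the factor $p_1^{(\alpha_{R,1}-\alpha_{R,r_1})/2}(1+p_2/\lambda)$, and similarly for columns. Their bound also requires stationary errors.

(iii) Part (iii) and its transpose show that the rank restrictions in part (i) are necessary.

### 4.2 A single common trend

**Corollary 4.2.** *Let $r=m=1$, let all loadings be nonzero, and let Assumptions 3.1–3.3 hold. Join row $i$ to column $j$ by an edge of conductance $R_i^2C_j^2\{T+T^2(1-\rho_{ij})^2\}$. If $\mathcal R$ denotes effective resistance in this network, then*
$$
\mathcal V\asymp\sum_{i,i'}U_i^2U_{i'}^2\,\mathcal R(i,i')+\sum_{j,j'}V_j^2V_{j'}^2\,\mathcal R(j,j').
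$$

**Remark 4.2.** (i) Related network formulas for static problems are due to Király and Theran (2013), Jochmans and Weidner (2019), and Chen, Xi and Yu (2024).

(ii) The threshold in Corollary 4.1 is sharp. Take $p_1=p_2=q$ even and all loadings equal to one. Set $\rho_{ij}=0$ on the two diagonal $q/2\times q/2$ blocks and $\rho_{ij}=1$ elsewhere. Then $\delta_R=\delta_C=\gamma(\omega)=1/2$.

If $A=-B$ equals $+1$ on one block and $-1$ on the other, the second term of (3.1) vanishes. Hence $\mu^2\asymp Tq^2$. On the codimension-two subspace where $A$ and $B$ sum to zero within each block, $\mathcal J(\theta)\asymp T^2q^2\|\theta\|^2$. Eigenvalue interlacing gives
$$
\mathcal V\asymp (T^2q)^{-1}+(Tq^2)^{-1}.
$$
When $q=o(T)$ and $T=o(q^2)$, Assumption 3.4 holds and the second term dominates. By Theorem 3.2, no estimator then attains (1.2).

## 5 Conclusion

Super-consistent estimation of matrix factor loadings requires neither stationary idiosyncratic components nor full-rank trends. The attainable rate is governed by (3.1), and mGLS achieves it without knowing where the unit roots are. Our results concern rates with known factor numbers, and finite-sample performance is not examined. We leave open the root arrays that violate Assumption 3.3. We also leave open whether the term $T/\mu^2$ is necessary when all roots approach one and $T/\lambda_*^2\to\infty$.

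## Appendix A: Proofs of the main results

**Proof of Theorem 3.1.** Let $\mathcal F$ be generated by the whole factor process and $\{\xi_t:t\le T_1\}$. The pilot and the weights are $\mathcal F$-measurable.

If level slices are present, replace $(L_k,\widehat\omega)$ by $(\widehat\omega_{\max}^{1/2}L_k,\ \widehat\omega/\widehat\omega_{\max})$. This leaves Step 4 unchanged. Every slice now has weights in $[0,1]$ and the form $Y_s=UG_sV^\top+N_s$, where $N_s$ is its idiosyncratic part. We verify the conditions of Lemma B.4 and use its notation $J$ and $\theta^\circ$. Put $\tau=\sqrt{p+T}$ and $\widehat{\mathcal J}(\theta)=\|J\theta\|_W^2$.

*The design.* Fix $a>0$, on which constants may depend. We claim that, for large samples, there is an $\mathcal F$-measurable event of probability at least $1-a$ on which the conclusions of Lemma B.3 hold and
$$
\|G\|_F\lesssim b,\qquad \widehat{\mathcal J}(\theta)\gtrsim\mathcal J(\theta)\quad\text{for all }\theta\in\mathbb T. \tag{A.1}
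$$

The matrix $D_\theta H$ is orthogonal to every $U\Gamma V^\top$, and the sample second moment of $\Delta f_t$ has a nonsingular limit. Hence, w.p.a.1, the difference slices contribute at least $cT\sum_l\|D_\theta H_l\|_F^2$ to $\widehat{\mathcal J}(\theta)$.

By the Beveridge–Nelson decomposition (Phillips and Solo, 1992),
$$
f_t=\bar\Theta\sum_{s=1}^t\eta_s+\tilde u_0-\tilde u_t,
$$
where $\tilde u_t$ is a linear process with absolutely summable coefficients. The $k$-th level contrast of $f$ is therefore $g_k+O_P(1)$, where $g_k$ is the contrast of the random walk.

The last $r-m$ coordinates of $g_k$ vanish. The vectors $g_k/\ell$ are independent and converge in law to $N(0,\frac23\bar\Theta\bar\Theta^\top)$. Since $r\ge m$, the leading $m\times m$ block of $\sum_kg_kg_k^\top$ has eigenvalues of order $T^2$ with probability at least $1-a/2$. This gives the bound on $\|G\|_F$. As $d^2_{\widehat\omega}$ is a nonnegative quadratic form and $\widehat\omega\lesssim1$, the level slices contribute at least
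$$
cT^2\sum_{l\le m}d_{\widehat\omega}^2(D_\theta H_l)-O_P(1)\sum_{l\le r}\|D_\theta H_l\|_F^2 .
$$
The negative term is absorbed by the difference slices.

For any $M$, let $\Gamma$ attain $d_{\widehat\omega}(M)$, with $\Gamma=0$ if $\widehat\omega=0$. Lemma B.3 gives $\|\Gamma\|_F\lesssim\|M\|_F$, and then
$$
d_\omega^2(M)\le\|M-U\Gamma V^\top\|_\omega^2\lesssim d^2_{\widehat\omega}(M)+T^{-1}\|M\|_F^2 .
$$
This proves (A.1). We work on that event from now on.

*The noise.* Split each linear function of the $\xi$'s as $x=x^-+x^+$, where $x^-$ collects the terms dated $t\le T_1$. For fixed $Q$, Assumption 3.2 gives
$$
\mathsf E\langle Q,\varepsilon_t^-\rangle^2\lesssim e^{-c(t-T_1)_+}\|Q\|_F^2 . \tag{A.2}
$$
Write $N=N^++N^L+N^D$, where $N^L$ and $N^D$ are the parts of $N^-$ in the level and difference slices. Since $\theta^\circ$ is linear in $N$, it splits correspondingly as $\theta^++\theta^L+\theta^D$.

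(a) The filter with coefficients $\widehat\omega_{ij}^{1/2}\rho_{ij}^s$ has bounded $\ell_1$ norm, because $\widehat\omega_{ij}\lesssim(1-\rho_{ij})^2$. The map from a series to its $r$ level contrasts has norm $\sqrt2$. By Lemma B.1, conditionally on $\mathcal F$, the array $(W_s^{1/2}\odot N_s^+)$ is a linear map of bounded norm applied to $\{\xi_t:t>T_1\}$. Here the square root is entrywise.

Thus $\theta^+$ has conditional mean zero and conditional covariance at most a constant times $\widehat{\mathcal J}^{-1}$. By (A.1),
$$
\mathsf E(\|\theta^+\|^2\mid\mathcal F)\lesssim\mathcal V,\qquad \mathsf E(\|J\theta^+\|_W^2\mid\mathcal F)\lesssim p .
$$
The net argument of Lemma B.1, applied conditionally, also bounds the $\|\cdot\|_{\rm sp}$ norm of the $r$ level slices of $W\odot N^+$ by $O_P(\sqrt p)$.

(b) A positive $\widehat\omega_{ij}$ is at least $1/T$. All such entries therefore lie in a deterministic set on which $1-|\rho_{ij}|\gtrsim T^{-1/2}$. For $t>T_2$, each term of $e^-_{t,ij}=\sum_{u=1}^t\rho_{ij}^{t-u}\varepsilon^-_{u,ij}$ has $t-u\ge T/8$ or $u-T_1\ge T/8$. By (A.2), $\mathsf E(e^-_{t,ij})^2\lesssim T^2e^{-c\sqrt T}$ on that set.

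Since $\log n=o(\sqrt T)$, we get $\|N^L\|_W^2=O_P(nT^3e^{-c\sqrt T})=o_P(1)$. Hence $\|J\theta^L\|_W=o_P(1)$ and $\|\theta^L\|=o_P(1/\mu)$.

(c) The filter of $\Delta e_{t,ij}$ has coefficients $c_0=1$ and $c_s=-(1-\rho_{ij})\rho_{ij}^{s-1}$. Uniformly in the root,
$$
\sum_{s>T/8}c_s^2\lesssim(1-\rho_{ij})|\rho_{ij}|^{2\lfloor T/8\rfloor}\lesssim T^{-1}.
$$
Apply Lemma B.1 to these lags, noting that passing to $x^-$ reduces variance, and apply (A.2) to the others. This gives $\mathsf E\langle Q,\Delta E_t^-\rangle^2\lesssim\|Q\|_F^2/T$ for $t>T_2$.

Now $\theta^D=\widehat{\mathcal J}^{-1}x$, where $x\in\mathbb T$ is defined by
$$
\langle x,\theta\rangle=\sum_l\sum_{t>T_2}\Delta f_{t,l}\,\langle D_\theta H_l,\Delta E_t^-\rangle .
$$
The process $\Delta f$ is centered, independent of $\xi$, and has bounded spectral density. Therefore $\mathsf E\langle x,\theta\rangle^2\lesssim\lambda^2\|\theta\|^2$, and so $\mathsf E\langle x,\mathcal J^{-1}x\rangle\lesssim\lambda^2\mathcal V$.

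By (3.2) and Assumption 3.4(i), $\lambda^2/\mu^2\to0$. Using (A.1),
$$
\|J\theta^D\|_W^2=O_P(\lambda^2\mathcal V)=o_P(p),\qquad \|\theta^D\|^2=O_P(\lambda^2\mathcal V/\mu^2)=o_P(\mathcal V).
$$

Combining (a)–(c) with $\|\Delta E\|_{\rm sp}=O_P(\tau)$, we obtain
$$
\|\theta^\circ\|=O_P(\mathcal V^{1/2}),\qquad \|J\theta^\circ\|_W+\|W\odot N\|_{\rm sp}=O_P(\tau).
$$

*The iteration.* Apply Lemma B.4 with $b_0,\mu_0,\tau_0$ constant multiples of $b,\mu,\tau$, and with $\bar\epsilon$ a large multiple of $\tau/(\sqrt T\lambda_*)$. Lemma B.2 supplies the starting value, and $b_0\bar\epsilon/\mu_0\asymp\zeta\to0$. The spaces spanned by $U+A$ and $V+B$ have loss at most $2\|\theta\|$. Since $a$ was arbitrary,
$$
\mathcal D=O_P\big((nT)^{-1}+\mathcal V^{1/2}+(p+T)/\mu^2\big).
$$
By (3.2), $(nT)^{-1}\lesssim b^{-1}\lesssim\mathcal V^{1/2}$ and $p/\mu^2=(\sqrt p/b)(b\sqrt p/\mu^2)\lesssim\zeta\mathcal V^{1/2}$. This proves the first assertion.

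If $\bar\omega\gtrsim1$, then $b\gtrsim\lambda T$ and $T/\mu\lesssim\zeta$. If $T\lesssim\lambda_*^2$, then $T\lesssim\mu$. In both cases $T/\mu^2\lesssim\mu^{-1}\le\mathcal V^{1/2}$. ∎

**Proof of Theorem 3.2.** *The family.* By Assumption 3.3, either $\gamma(\omega)\ge1/T$ and $\gamma(\omega)\gtrsim\bar\omega$, or $\gamma(\omega)<1/T$ and $\bar\omega\lesssim1/T$. In the first case, let $\Gamma_l(\theta)$ attain $d_\omega(D_\theta H_l)$ for $l\le m$. In the second case, and for all $l>m$, set $\Gamma_l(\theta)=0$. Then $\Gamma_l$ is linear in $\theta$ and $\|\Gamma_l(\theta)\|_F\lesssim\|D_\theta H_l\|_F$. With $w^{(l)}_{ij}=T+T^2\omega_{ij}1\{l\le m\}$, it follows that
$$
\sum_{l=1}^r\|D_\theta H_l-U\Gamma_l(\theta)V^\top\|_{w^{(l)}}^2\lesssim\mathcal J(\theta). \tag{A.3}
$$

For $\theta\in\mathbb T$, consider the model with parameters
$$
R_\theta=(U+A)S_R,\qquad C_\theta=(V+B)S_C,\qquad \Lambda_{\theta,l}=\Lambda_l-S_R^{-1}\Gamma_l(\theta)S_C^{-\top}.
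$$
Its common component is $\sum_lf_{t,l}M_l(\theta)$, where $M_l(\theta)=(U+A)(H_l-\Gamma_l(\theta))(V+B)^\top$.

Let $(\psi_k,u_k)$ be orthonormal eigenpairs of $\mathcal J$. For sign vectors $\sigma$ and a small constant $c_0$, put
$$
\theta_\sigma=c_0\sum_k\sigma_k\psi_k^{-1/2}u_k .
$$
Then $\|\theta_\sigma\|^2=c_0^2\mathcal V$ and $\mathcal J(\theta_\sigma)\lesssim p$. Also $b\mathcal V^{1/2}/\mu\to0$ by (3.2).

*Part (i).* Each entry of $AS_R$ is a linear functional $\langle x,\theta\rangle$ whose square is $\lesssim\mathcal J(\theta)/T$. Hence $\langle x,\mathcal J^{-1}x\rangle\lesssim1/T$. By Hoeffding's inequality and $\log p=o(T)$, all entries of $AS_R$ and $BS_C$ lie in $[-1,1]$ for a fraction $1-o(1)$ of the sign vectors. Let $\mathscr M_T$ consist of the corresponding models.

Their loadings have bounded rows, and their singular values change by factors $1+o(1)$. By Assumption 3.4(ii),
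$$
\|\Lambda_{\theta,l}-\Lambda_l\|_F\lesssim\{\mathcal J(\theta)/T\}^{1/2}/\lambda_\circ\lesssim(p/T)^{1/2}/\lambda_\circ\to0 .
$$
Use the orthonormal basis $(U+A)(I+A^\top A)^{-1/2}$, and its analogue for $V$. Then $U$, $V$ and $H_l/\lambda$ change by $O(\mathcal V^{1/2})$, so $\gamma(\omega)$ changes by $o(\bar\omega)$. The new tangent space is the image of $\mathbb T$ under an isometry within $O(\mathcal V^{1/2})$ of the identity.

When $\gamma(\omega)\gtrsim\bar\omega$, the weighted regression coefficients defining $d_\omega$ are uniformly Lipschitz in $(U,V)$. Thus $\mathcal J(\delta)^{1/2}$ changes by $O(b\mathcal V^{1/2}\|\delta\|)=o(\mu\|\delta\|)$. When $\bar\omega\lesssim1/T$, both information forms are equivalent to their first terms, to which the same estimate applies. In either case all eigenvalues keep their order, which proves (i).

*Part (ii).* Reveal $f$ to the estimator and quasi-difference each entry with its own root. The errors become i.i.d. $N(0,1)$. We have $f_{t,l}-\rho f_{t-1,l}=\Delta f_{t,l}+(1-\rho)f_{t-1,l}$, where $\mathsf Ef_{t,l}^2\lesssim T$ for $l\le m$ and $\mathsf Ef_{t,l}^2\lesssim1$ for $l>m$. Therefore
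$$
\mathrm{KL}(\mathsf P_\theta,\mathsf P_{\theta'})\lesssim\sum_l\|M_l(\theta)-M_l(\theta')\|^2_{w^{(l)}} .
$$
Let two vertices differ in one sign, and let $\delta$ be their difference. Then $M_l(\theta)-M_l(\theta')$ equals $D_\delta H_l-U\Gamma_l(\delta)V^\top$ plus a remainder of Frobenius norm $O(\lambda\mathcal V^{1/2}\|\delta\|)$. By (A.3),
$$
\mathrm{KL}\lesssim\mathcal J(\delta)+b^2\mathcal V\|\delta\|^2\lesssim\mathcal J(\delta)=4c_0^2 .
$$
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$.

We finish with Assouad's argument. Under the uniform prior, any estimator $\widehat\sigma$ gets each sign wrong with probability at least $1/4$. So $\|\theta_{\widehat\sigma}-\theta_\sigma\|^2$ has mean at least $c_0^2\mathcal V$, and it never exceeds $4c_0^2\mathcal V$. It is therefore at least $c_0^2\mathcal V/2$ with probability at least $1/7$.

Let $P_A$ be the projector onto the span of $U+A$. For small $A,A'$ orthogonal to $U$,
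$$
(P_A-P_{A'})(U+A)=(I-P_{A'})(A-A'),\qquad \|P_{A'}(A-A')\|_F\le\|A'\|\,\|A-A'\|_F .
$$
Hence $\|P_A-P_{A'}\|_F\gtrsim\|A-A'\|_F$. Given any estimator of the spaces, let $\widehat\sigma$ index the nearest vertex in the loss metric. The triangle inequality gives $\mathcal D\gtrsim\|\theta_{\widehat\sigma}-\theta_\sigma\|$. Removing the vertices outside $\mathscr M_T$ costs $o(1)$ in prior probability, and (ii) follows. ∎

**Proof of Corollary 4.1.** Any $M=D_\theta H-U\Gamma V^\top$ has the form $\tilde AV^\top+U\tilde B^\top$ with $V^\top\tilde B=0$. Thus $\|M\|_F^2=\|\tilde A\|_F^2+\|\tilde B\|_F^2$, and
$$
\sum_{(i,j)\in\mathcal P}M_{ij}^2\le\big(\delta_R^{1/2}\|\tilde A\|_F+\delta_C^{1/2}\|\tilde B\|_F\big)^2\le(\delta_R+\delta_C)\|M\|_F^2 .
$$
It follows that $\|M\|_\omega\asymp\|M\|_F$. Hence $\gamma(\omega)\asymp\bar\omega\asymp1$ and $d_\omega(D_\theta H)\asymp\|D_\theta H\|_F$. Consequently,
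$$
\mathcal J(\theta)\asymp\operatorname{tr}(AM_RA^\top)+\operatorname{tr}(BM_CB^\top),\qquad M_R=T\sum_{l\le r}H_lH_l^\top+T^2\sum_{l\le m}H_lH_l^\top,
$$
where $M_C$ is defined in the same way from $H_l^\top H_l$. Therefore
$$
\mathcal V\asymp\frac{p_1}{\sigma_{\min}(M_R)}+\frac{p_2}{\sigma_{\min}(M_C)},\qquad\mu^2\asymp\min\{\sigma_{\min}(M_R),\sigma_{\min}(M_C)\}.
$$

If $m=r$, then $\sigma_{\min}(M_R)\asymp T^2\sigma^2_{\min}(R)\|C\|^2$, and symmetrically for $M_C$. This gives (ii) and the first case of (i).

If $k_2<r_2$, the space (2.3) contains $xy^\top$ for every $x$ and a unit vector $y$ with $\beta_2^\top y=0$. So $\sum_{l\le m}\|x^\top\Lambda_l\|^2\gtrsim\|x\|^2$, and $\sigma_{\min}(M_R)\asymp T^2\lambda^2$ under homogeneous strengths. The condition $k_1<r_1$ does the same for $M_C$. Then $\mu\asymp b$, which completes (i).

If $k_2=r_2$, then $\beta_1^\top\Lambda_l=0$ for $l\le m$. Hence $\sigma_{\min}(M_R)\lesssim T\lambda^2$, giving (iii). ∎

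**Proof of Corollary 4.2.** Write $A_i=U_ix_i$ and $B_j=-V_jy_j$, so that $\sum_iU_i^2x_i=\sum_jV_j^2y_j=0$. Let $c_{ij}$ be the conductances. By (3.1) and (A.3),
$$
\mathcal J(\theta)\asymp\min_g\sum_{i,j}c_{ij}(x_i-y_j-g)^2 .
$$
The vectors $(x,y+g)$ parametrize the vertex potentials modulo constants. Give them the centered Gaussian law whose precision form is the displayed sum. The minimum over $g$ is then the marginal precision form of $\theta$, so $\mathcal V\asymp\mathsf E\|\theta\|^2$.

Under this law, the variance of a potential difference is the effective resistance. It remains to note that $\|A\|^2=\frac12\sum_{i,i'}U_i^2U_{i'}^2(x_i-x_{i'})^2$, and similarly for $B$. ∎

## Appendix B: Technical lemmas

We use Theorem 2.1 of Rudelson and Vershynin (2013). If $\xi$ has independent, centered, unit-variance and uniformly sub-Gaussian coordinates, then for every fixed matrix $M$ and $z>0$,
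$$
\mathsf P\big(\big|\,\|M\xi\|-\|M\|_F\big|>z\|M\|\big)\le2e^{-cz^2}. \tag{B.1}
$$
By truncation, this extends to countably many columns when $\|M\|_F<\infty$.

**Lemma B.1.** *Under Assumption 3.2, let $Z_{t,ij}=\sum_{s=0}^{t-1}c_{s,ij}\varepsilon_{t-s,ij}$. Suppose that $\sum_s|c_{s,ij}|\le a_1$ and $\sum_sc_{s,ij}^2\le a_2$ for all $i,j$. Then $Z=(Z_t)_{t\le T}$ is a linear map of $\xi$ with norm $O(a_1)$, and*
$$
\mathsf E\langle Q,Z_t\rangle^2\lesssim a_2\|Q\|_F^2,\qquad \|Z\|_{\rm sp}=O_P(\sqrt{Ta_2}+a_1\sqrt p).
$$
*The matrix with columns $\operatorname{vec}Z_t$ has operator norm $O_P(\sqrt{Ta_2}+a_1\sqrt n)$. One may take $a_1,a_2\asymp1$ for $\Delta E$, and $a_1,a_2\asymp\bar v$ for $\nabla E$.*

**Proof.** The map $\xi\mapsto\varepsilon$ has norm at most $\sum_s\|\Psi_s\|$. By Young's inequality, entrywise filtering has norm at most $a_1$. The coefficients of $\langle Q,Z_t\rangle$ on $\varepsilon$ have squared sum at most $a_2\|Q\|_F^2$. This proves the first two assertions.

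For fixed unit vectors $x,y$, we thus have $(x^\top Z_ty)_t=M\xi$ with $\|M\|\lesssim a_1$ and $\|M\|_F^2\lesssim Ta_2$. Apply (B.1) over a product of two $1/4$-nets, with at most $9^p$ points. The supremum is at most twice the maximum over these points. A net in $\mathbb R^n$ gives the operator norm bound in the same way.

The filter of $\Delta e_{ij}$ has coefficients $1$ and $-(1-\rho_{ij})\rho_{ij}^{s-1}$, $s\ge1$, so its $\ell_1$ norm is bounded. The filter of $\nabla e_{ij}$ has coefficients $c_s=\rho_{ij}^s-\rho_{ij}^{s-h}1\{s\ge h\}$. Summing geometric series gives
$$
\sum_s|c_s|\asymp\sum_sc_s^2\asymp\sum_{s<h}c_s^2\asymp v_{ij}. \tag{B.2}
$$
∎

**Lemma B.2.** *Under Assumptions 3.1, 3.2 and 3.4(i), the pilot has loss $O_P\big(\sqrt{(p+T)/(T\lambda_*^2)}\big)=o_P(1)$.*

**Proof.** Suppose that $M$ has rank at most $k$ and $P$ projects onto the leading $k$ left singular vectors of $M+N$. Then
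$$
\|(I-P)M\|\le\sigma_{k+1}(M+N)+\|N\|\le2\|N\|. \tag{B.3}
$$
Apply this to the transpose of the matrix in Step 1. By Lemma B.1, the part of the signal outside $\operatorname{span}(\phi_1,\dots,\phi_r)$ has squared Frobenius norm $O_P(n+T)$.

Let $\bar M_l=\sum_t\phi_{l,t}R\Delta F_tC^\top$. Uniformly over unit vectors $x$ in the span of $U$, w.p.a.1,
$$
\sum_l\|x^\top\bar M_l\|^2\ge\sum_{t=2}^{T_1}\|x^\top R\Delta F_tC^\top\|^2-O_P(n+T)\gtrsim T\lambda_*^2 .
$$
Also $\|\bar X_l-\bar M_l\|\le\|\Delta E\|_{\rm sp}=O_P(\sqrt{p+T})$. Applying (B.3) to $(\bar X_1,\dots,\bar X_r)$ with $k=r_1$ gives the bound for $\widehat U$. The argument for $\widehat V$ is symmetric. ∎

**Lemma B.3.** *Under Assumptions 3.1–3.3 and 3.4(i)(ii), w.p.a.1,*
$$
\widehat\omega_{ij}\lesssim\omega_{ij}\lesssim\widehat\omega_{ij}+T^{-1}\ \text{ for all } i,j,\qquad \gamma(\widehat\omega)\gtrsim\widehat\omega_{\max}.
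$$

**Proof.** Let $\mathbf G$ have rows $\operatorname{vec}(S_R\nabla F_tS_C^\top)^\top$, $h<t\le T_1$. Let $\mathbf e_{ij}=(\nabla e_{t,ij})_t$ and $z_{ij}=V_j\otimes U_i$. The response in Step 2 is $\mathbf Gz_{ij}+\mathbf e_{ij}$, and $\|z_{ij}\|\lesssim1/\lambda_\circ$.

By Lemma B.2, the singular values of $\widehat U^\top U$ and $\widehat V^\top V$ tend to one. The regressors therefore span the columns of $\mathbf G+\mathbf Q$, for a matrix $\mathbf Q$ with
$$
\|\mathbf Q\|_F^2\lesssim\|\nabla E\|_{\rm sp}^2=O_P(T\bar v+p\bar v^2)=o_P(T\lambda_\circ^2).
$$
Since $\nabla f_t-\nabla f_{t-1}=\Delta f_t-\Delta f_{t-h}$, w.p.a.1 and uniformly in $x$,
$$
\sum_{t=h+1}^{T_1}(x^\top\nabla f_t)^2\ge\frac14\sum_{t=h+2}^{T_1}\{x^\top(\Delta f_t-\Delta f_{t-h})\}^2\gtrsim T\|x\|^2 .
$$
The last step holds because the sample autocovariances of $\Delta f$ have variance $O(1/T)$ uniformly in the lag, and its lag-$h$ autocovariance tends to zero.

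Thus $\sigma_{\min}(\mathbf G)\gtrsim\sqrt T\lambda_\circ$, and the column-space projectors satisfy $\|P_{\mathbf G+\mathbf Q}-P_{\mathbf G}\|=o_P(1)$. The residual vector is
$$
(I-P_{\mathbf G+\mathbf Q})(\mathbf e_{ij}-\mathbf Qz_{ij}),\qquad\text{where }\max_{i,j}\|\mathbf Qz_{ij}\|=o_P(\sqrt T).
$$

By (B.2) and Assumption 3.2(ii), $\mathbf e_{ij}=M_{ij}\xi$ with $\|M_{ij}\|\lesssim v_{ij}$ and $\|M_{ij}\|_F^2\asymp Tv_{ij}$. The rank-$r$ projector $P_{\mathbf G}$ is independent of $\xi$. By (B.1) and a union bound, w.p.a.1 and for all $i,j$,
$$
\big|\,\|\mathbf e_{ij}\|-\|M_{ij}\|_F\big|+\|P_{\mathbf G}\mathbf e_{ij}\|\lesssim v_{ij}\sqrt{\log n}=o\big(\sqrt{Tv_{ij}}\big).
$$
As $v_{ij}\ge1/2$, we conclude that $\widehat v_{ij}\asymp v_{ij}$ uniformly.

If $\widehat v_{ij}\le\sqrt T$, then $v_{ij}=o(h)$ and so $\widetilde\omega_{ij}\asymp\omega_{ij}$. Otherwise $\widetilde\omega_{ij}=0$ and $\omega_{ij}\lesssim1/T$. The entrywise bounds therefore hold for $\widetilde\omega$, and Assumption 3.3 gives $\gamma(\widetilde\omega)+1/T\gtrsim\bar\omega$.

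The minimum computed in Step 2 differs from $\gamma(\widetilde\omega)$ by $o_P(1)\bar\omega$. If it is below $1/T$, then $\bar\omega\lesssim1/T$ and the lemma holds with $\widehat\omega=0$. Otherwise $\gamma(\widetilde\omega)\gtrsim\bar\omega\gtrsim\widetilde\omega_{\max}$. ∎

The last lemma is deterministic. Let $Y_s=UG_sV^\top+N_s$ have weights $W_s$ in $[0,1]$, with $\gamma(W_s)\ge\gamma_0>0$. For arrays, write $\langle M,M'\rangle_W=\sum_s\langle W_s\odot M_s,M_s'\rangle$. Let $J\theta$ be the array of residuals from the $W_s$-weighted regressions of $D_\theta G_s$ on $\{U\Gamma V^\top\}$. Let $\theta^\circ$ minimize $\|N-J\theta\|_W$ over $\mathbb T$.

**Lemma B.4.** *Let $b_0\ge\mu_0>0$, $\tau_0>0$ and $\bar\epsilon\ge4\tau_0/\mu_0$. Suppose that*
$$
\|G\|_F\le b_0,\qquad \|J\theta\|_W\ge\mu_0\|\theta\|\ \ (\theta\in\mathbb T),\qquad \|W\odot N\|_{\rm sp}\le\tau_0,\qquad\|J\theta^\circ\|_W\le\tau_0 .
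$$
*Start Step 4 from the spans of $U+A_0$ and $V+B_0$, where $\theta_0=(A_0,B_0)\in\mathbb T$ and $\|\theta_0\|\le\bar\epsilon$. There are constants $c_1,K>0$, depending only on $\gamma_0$ and $r$, such that if $b_0\bar\epsilon/\mu_0\le c_1$, then the $k$-th iterate is represented in the same way by $\theta_k\in\mathbb T$ with*
$$
\|\theta_k\|\le2^{-k}\bar\epsilon+2\|\theta^\circ\|+K\tau_0^2/\mu_0^2 .
$$

**Proof.** Consider one step from $U_0=U+A_0$ and $V_0=V+B_0$. The updated spaces do not depend on the bases used, so we use these. Put $\epsilon=\|\theta_0\|$ and $\nu=b_0\epsilon+\tau_0$, so that $\nu\le2c_1\mu_0$.

*Coordinates.* Every matrix orthogonal to $U_0$ can be written uniquely as $A-U_0M_A$, where $U^\top A=0$ and $M_A=(U_0^\top U_0)^{-1}A_0^\top A$. The same holds for columns. The terms involving $M_A$ and $M_B$ are absorbed by $\Gamma_s$, so (2.4) may be minimized over $\delta\in\mathbb T$.

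If $\widehat\delta=(A,B)$ is the solution, the new row space is spanned by $U+A_0+A(I-M_A)^{-1}$. Provided $\epsilon\|\widehat\delta\|\le1/2$, it follows that
$$
\|\theta_1-\theta_0-\widehat\delta\|\le2\epsilon\|\widehat\delta\|^2 . \tag{B.4}
$$

*Perturbation of the design.* Expanding in columns shows that, for any matrices $P$ and $Q$,
$$
\sum_s\|P^\top(W_s\odot N_s)Q\|_F^2\le\tau_0^2\|P\|_F^2\|Q\|_F^2 . \tag{B.5}
$$
Hence the seminorm $\|M\|_\diamond=\|M\|_W+|\langle N,M\rangle_W|/\tau_0$ satisfies
$$
\|(P\Gamma_sQ^\top)_s\|_\diamond\le2\|P\|_F\|Q\|_F\|\Gamma\|_F . \tag{B.6}
$$

Let $Z=V\otimes U$ and $Z_0=V_0\otimes U_0$, and view $W_s$ as a diagonal $n\times n$ matrix. Since $\gamma(W_s)\ge\gamma_0$ and $\epsilon$ is small, $(Z_0^\top W_sZ_0)^{-1}$ is bounded. The map $\Pi_{0,s}=(Z_0^\top W_sZ_0)^{-1}Z_0^\top W_s$ is within $O(\epsilon)$ of its analogue at $Z$. Moreover,
$$
\operatorname{vec}(\widehat G_s-G_s)=\Pi_{0,s}\{(Z-Z_0)\operatorname{vec}G_s+\operatorname{vec}N_s\},
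$$
so (B.5) gives $\|\widehat G-G\|_F\lesssim\nu$.

For $\delta=(A,B)$, let $J_0\delta$ be the array of weighted residuals of $A\widehat G_sV_0^\top+U_0\widehat G_sB^\top$ on $\{U_0\Gamma V_0^\top\}$. This regressand differs from $D_\delta G_s$ by
$$
A(\widehat G_s-G_s)V_0^\top+AG_sB_0^\top+U_0(\widehat G_s-G_s)B^\top+A_0G_sB^\top .
$$
The two arrays of regression coefficients therefore have norms $O(b_0\|\delta\|)$ and differ by $O(\nu\|\delta\|)$. Applying (B.6) term by term gives
$$
\|(J_0-J)\delta\|_\diamond\lesssim\nu\|\delta\| . \tag{B.7}
$$
For small $c_1$, this implies $\|J_0\delta\|_W\ge\mu_0\|\delta\|/2$.

*Contraction.* Substituting $U=U_0-A_0$ and $V=V_0-B_0$ shows that, modulo arrays $(U_0\Gamma_sV_0^\top)$,
$$
Y=-J_0\theta_0+N+Q,\qquad Q_s=A_0(\widehat G_s-G_s)V_0^\top+U_0(\widehat G_s-G_s)B_0^\top+A_0G_sB_0^\top .
$$
Here $\|Q\|_W\lesssim\nu\epsilon$. Put $\delta=\theta_0+\widehat\delta-\theta^\circ$. The normal equations for $\widehat\delta$ and $\theta^\circ$ yield
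$$
\|J_0\delta\|_W^2=\langle Q-(J_0-J)\theta^\circ,\ J_0\delta\rangle_W+\langle N-J\theta^\circ,\ (J_0-J)\delta\rangle_W .
$$
By (B.7) and $\|\theta^\circ\|\le\tau_0/\mu_0$, the right side is
$$
\lesssim\nu(\epsilon+\tau_0/\mu_0)\|J_0\delta\|_W+\nu\tau_0\|\delta\| .
$$
Therefore
$$
\|\delta\|\lesssim\frac\nu{\mu_0}\Big(\epsilon+\frac{\tau_0}{\mu_0}\Big)\lesssim c_1\epsilon+\frac{\tau_0^2}{\mu_0^2}.
$$
In particular, $\|\widehat\delta\|\lesssim\bar\epsilon$. For small $c_1$, (B.4) now gives
$$
\|\theta_1\|\le\frac\epsilon2+\|\theta^\circ\|+\frac K2\,\frac{\tau_0^2}{\mu_0^2}\le\bar\epsilon .
$$
The lemma follows by induction. ∎
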